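\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\allowdisplaybreaks

\title{$(1+\eps)$-Optimal Linear Regression under Covariate Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

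\begin{document}
\maketitle

\begin{abstract}
In linear regression under covariate shift, the best linear estimator is within
a factor $1.25$ of the minimax risk when the source and target second-moment
matrices commute or the target matrix has rank one. For linear estimators this
factor is essentially the best possible. We replace it by $1+\eps$, using a
nonlinear estimator that is computed in polynomial time for every fixed
$\eps>0$. The guarantee holds whenever the target matrix is a commuting matrix
plus a low-rank matrix. It also holds for every target matrix when the source
design is well conditioned on its range. For arbitrary pairs we prove it up to
a remainder, controlled by the minimax risk at any fixed multiple of the sample
size. The proofs reduce the problem to a statistical game whose dimension does
not depend on the number of features or samples.
\end{abstract}

\section{Introduction}

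A predictor is often used on a population different from the one that supplied
its labels. Unlabeled data from the new population tell us which errors will
be costly there, and an estimator can use this information to decide where to
accept bias. Linear regression is the simplest model in which one can ask for
the best way to do so.

\citet{lei} studied this question for a parameter in a Euclidean ball. They
showed that the best \emph{linear} estimator solves a convex program. Their
main theorem (Theorem 3.4) bounds its worst-case target risk by $1.25$ times
the minimax risk, provided that the source and target second-moment matrices
commute or the target matrix has rank one. A better analysis cannot remove this
factor: already in one dimension, linear estimators can lose almost $25\%$.
On the other hand, general methods for computing \emph{nonlinear} minimax
estimators discretize the parameter set, at a cost exponential in the dimension.

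We show that this exponential cost can be avoided. For every $\eps>0$ we
construct an estimator whose worst-case risk is at most $1+\eps$ times the
minimax risk. The running time is a polynomial of absolute degree in the
dimension and the sample size, times a factor that depends on neither. The
result is nonasymptotic. It covers both cases of \citet{lei}, their sum, and
all targets for well-conditioned sources (Theorem~\ref{thm:main}). A second
result covers every source--target pair, with a remainder that is small
whenever more source data would substantially reduce the risk
(Theorem~\ref{thm:general}).

The reason is that only a bounded number of directions need a general nonlinear
rule. The other directions interact with these through the share of the norm
constraint that they use up. We summarize what the data reveal about this share
by a bounded number of quadratic statistics.

\subsection{Related work}

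\textbf{Near minimaxity of linear estimators} goes back to \citet{pinsker} and
\citet{ih}. The factor $1.25$ is due to \citet{dlm} for diagonal problems and
to \citet{donoho} for linear functionals. Without commutativity, \citet{jn}
obtain a logarithmic factor, the bounds of \citet{pwx} give the factor $4$, and
the van Trees argument of \citet{liu} gives $\pi^2$. We use the last argument
to fix the scale of the problem. \citet{sacks} showed that nonlinear rules can
strictly improve on minimax linear estimators of functionals. Pinsker's theorem
gives a ratio tending to one, but only in asymptotic regimes where many
coordinates contribute to the risk.

\textbf{Computation of minimax estimators} has been studied through least
favorable priors \citep{kempthorne} and online learning
\citep{gupta,aradillas,montiel}. The closest work is \citet{gupta}, who compute
approximately minimax rules for a Gaussian mean and for regression with
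isotropic design. They avoid the dependence on dimension through rotation
invariance, which covariate shift destroys. \citet{neykov} gives
polynomial-time estimators for a class of type-2 constraints, with
polylogarithmic factors in the risk. We know of no earlier polynomial-time
$(1+\eps)$ guarantee for general commuting matrices or for rank-one targets.

\textbf{Tools from other work} include Hedge as a method for solving games
\citep{fs}, unbiased risk estimation \citep{stein}, splitting a Gaussian
observation by adding and subtracting noise \citep{nemirovski}, priors that
hide a signal by spreading it over many coordinates \citep{ingster}, Stein's
method \citep{np}, and the IMS localization formula from spectral theory
\citep{cfks}. Our contribution is the reduction to bounded dimension.

\section{Preliminary}\label{sec:prelim}

\paragraph{Notation and setup.}
We observe $y_S=X_S\beta^*+z_S$, where $X_S\in\R^{n_S\times d}$ is fixed,
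$z_S\sim\cN(0,\sigma^2I)$, and $\beta^*\in\cB=\{\beta:\|\beta\|\le r\}$.
The source matrix is $\hat\Sigma_S=X_S^\top X_S/n_S$ and the target
second-moment matrix is $\Sigma_T\ne0$. Either may be singular. The quantities
$X_S,\Sigma_T,\sigma,r$ are known. For matrices, $\|\cdot\|$ is the operator
norm, $\|\cdot\|_F$ is the Frobenius norm, and $A^+$ is the pseudoinverse.
We write $\|v\|_T^2=v^\top Tv$.

Throughout, $\eta$ is smaller than a suitable absolute constant and $1/\eta$
is an integer. All constants in $O(\cdot)$ and $\poly(\cdot)$ are absolute.
Running times count operations on real numbers. Elementary functions, Gaussian
sampling, eigendecomposition, and approximate solution of semidefinite programs
such as \eqref{eq:linear} are treated as polynomial-time primitives. The time
to compute an estimator includes its evaluation on the data.

\paragraph{Minimax (linear) risk.}
The worst-case target risk is
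\[
L_\cB(\hat\beta)=\sup_{\beta^*\in\cB}\E\|\hat\beta-\beta^*\|_{\Sigma_T}^2 .
\]
Its infimum over linear estimators is $R_L(\cB)$, and its infimum over all
estimators is $R_N(\cB)$. We allow randomized estimators. By Jensen's
inequality this does not change $R_N$.

\paragraph{Standard form.}
Put $\beta=\beta^*/r$, $J=r^2X_S^\top X_S/\sigma^2$, $S=J^{1/2}$ and
$T=r^2\Sigma_T$. Adding independent noise on $\ker J$ to the sufficient
statistic $r\sigma^{-2}S^+X_S^\top y_S$ gives the equivalent problem
\begin{equation}\label{eq:model}
y=S\beta+z,\qquad z\sim\cN(0,I_d),\qquad \|\beta\|\le1,\qquad
\text{loss }\|\hat\beta-\beta\|_T^2 .
\end{equation}
If $T=G^\top G$, this is the same as estimating $G\beta$ in squared Euclidean
loss, since $\|G^+\hat f-\beta\|_T\le\|\hat f-G\beta\|$. We write $R_N(G)$ and
$R_L(G)$ when $G$ varies. The convex program of \citet{lei} becomes
\begin{equation}\label{eq:linear}
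R_L(G)=\min_A\ \|G-AS\|^2+\|A\|_F^2 .
\end{equation}

\paragraph{Our meta-algorithm.}
\begin{itemize}
\item Step 1: Remove a part of $G\beta$ that can be estimated without bias at
almost no loss of optimality. What remains is block diagonal.
\item Step 2: Compress the blocks to a bounded number of linear and quadratic
statistics.
\item Step 3: Solve the resulting game numerically, and map its decision back
to $\R^d$.
\end{itemize}

\paragraph{Outline.}
Section~\ref{sec:results} states the two theorems. Section~\ref{sec:split}
carries out Steps 2 and 3, and Section~\ref{sec:reduce} carries out Step 1.
The appendices contain the complete proofs.

\section{Covariate shift with nonlinear estimators}\label{sec:results}

\paragraph{Warm-up: one dimension.}
For $d=1$, \eqref{eq:model} is the bounded normal mean problem. The supremum
of $R_L/R_N$ over the noise level is the Ibragimov--Hasminskii constant, which
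is close to $1.25$ \citep{dlm}. Here one can approach $R_N$ by placing a grid
on $[-1,1]$ and solving a finite game. The same method in dimension $d$ needs
exponentially many grid points.

\subsection{Structured second-moment matrices}

\begin{theorem}[Minimaxity up to $1+\eps$]\label{thm:main}
Let $\eps\in(0,1)$ and let $k\ge1$ be an integer. Suppose that one of the
following holds.
\begin{enumerate}
\item[(a)] $\Sigma_T=D+E$ for given matrices $D,E\succeq0$, where $D$ commutes
with $\hat\Sigma_S$ and $\rank E\le k$.
\item[(b)] $\Sigma_T$ is arbitrary, and at most $k$ eigenvalues of
$\hat\Sigma_S$ exceed $k$ times its smallest positive eigenvalue.
\end{enumerate}
Then in time $C(k,\eps)\poly(n_S,d)$ one can compute $R_N(\cB)$ within a factor
$1\pm\eps$, and an estimator $\hat\beta$ with
\[
L_\cB(\hat\beta)\le(1+\eps)R_N(\cB).
\]
The factor $C(k,\eps)$ depends only on $k$ and $\eps$. In case (a) it is at
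most $\exp(\poly(k/\eps))$.
\end{theorem}

Case (a) with $k=1$ contains both cases of \citet{lei}, and it places no
condition on the eigenvalues. Case (b) allows any relative position of the two
eigenbases. It also allows $n_S<d$ and targets with mass outside the span of
the source data.

\subsection{Arbitrary second-moment matrices}

Let $R_N^{(m)}(\cB)$ be the minimax risk when $\sigma^2$ is replaced by
$\sigma^2/m$. Equivalently, each source point is labeled $m$ times
independently. The estimator below still uses only the original labels.

\begin{theorem}[Arbitrary pairs]\label{thm:general}
Let $\eps\in(0,1)$ and let $m\ge1$ be an integer. For all $X_S$ and $\Sigma_T$,
one can compute in time $C'(m,\eps)\poly(n_S,d)$ an estimator with
\[
\sqrt{L_\cB(\hat\beta)}\le(1+\eps)\sqrt{R_N(\cB)}+9\sqrt{R_N^{(m)}(\cB)} ,
\]
where $C'(m,\eps)$ depends only on $m$ and $\eps$.
\end{theorem}

In particular, $L_\cB(\hat\beta)\le(1+10\eps)^2R_N$ whenever
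$R_N^{(m)}\le\eps^2R_N$. This gives a polynomial-time approximation scheme on
every family of problems with $R_N^{(m)}\le cm^{-\gamma}R_N$, for fixed
$c,\gamma>0$. The inequality is needed only at
$m=\lceil(c/\eps^2)^{1/\gamma}\rceil$.

\begin{remark}[Samples from the target domain]
Labeled target samples with the same $\beta^*$ are handled by stacking the two
designs and applying the theorems to the stacked design. If the algorithm is
run with a matrix $\tilde\Sigma$ such that
$(1-\delta)\tilde\Sigma\preceq\Sigma_T\preceq(1+\delta)\tilde\Sigma$, the risk
bounds lose at most a factor $(1+\delta)/(1-\delta)$. Thus, in case (b) and in
Theorem~\ref{thm:general}, $\Sigma_T$ may be estimated from unlabeled data.
\end{remark}

\section{Near minimax estimator for split problems}\label{sec:split}

We first treat a block-diagonal class of problems. A subscript denotes the
restriction of a matrix or vector to a block. Blocks may be $\{0\}$.

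\begin{definition}[Split problem]\label{def:split}
Let $M=\eta^{-26}$. The pair $(J,T)$ is split at level $\eta$ if we are given
an orthogonal decomposition
$\R^d=V_0\oplus V_*\oplus V_1\oplus\dots\oplus V_p$, with $p\le1/\eta$, into
subspaces invariant under $J$ and $T$, such that:
\begin{enumerate}
\item[(i)] $J_0\preceq MI$ and $T_0\preceq I$.
\item[(ii)] $J_*\succ0$, $\|S_*^{-1}T_*S_*^{-1}\|_F\le\eta^7$, and the minimax
linear risk of $(J_*,T_*)$ is at most $1$.
\item[(iii)] For $1\le l\le p$, we have $J_l\succeq MI$,
$\nu_l:=\sqrt2\|J_l^{-1}\|_F\ge\eta^8$, and
$(\tau_l-\eta)I\preceq T_l\preceq\tau_lI$ for some $\tau_l\in[\eta,1]$.
\end{enumerate}
\end{definition}

On $V_0$ the signal-to-noise ratio is bounded. On $V_*$ the risk of a linear
estimator can be estimated accurately. On $V_l$ the vector $\beta_l$ is too
noisy to estimate, but $\|\beta_l\|^2$ is observed with noise level about
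$\nu_l$.

\paragraph{A subspace of bounded dimension.}
Put $N=M^2/\eta^2$ and $\Lambda=\eta^{-15}$. Let $K_0$ be spanned by the top
$N$ eigenvectors of $T_0$, and let $\lambda$ be its $N$th largest eigenvalue.
If $\dim V_0<N$, take $K_0=V_0$ and $\lambda=0$. Define
\[
K_{i+1}=K_i+J_0K_i+T_0K_i,\qquad K=K_{\Lambda-1}.
\]
We always have $\dim K\le3^\Lambda N$. Suppose that $T_0=D_0+E_0$, where $D_0$
commutes with $J_0$ and $\rank E_0\le k$. By induction, $K_i$ lies in the span
of the vectors $J_0^aD_0^bv$ with $a+b\le i$ and $v\in K_0+\range E_0$. In that
case
\begin{equation}\label{eq:dim}
\dim K\le(N+k)\Lambda^2 .
\end{equation}
Let $Q_0,\dots,Q_\Lambda$ be the orthogonal projections onto
$K_0,\ K_1\ominus K_0,\dots,\ K_{\Lambda-1}\ominus K_{\Lambda-2},\
V_0\ominus K$. Set
\[
\chi=\sum_{i=0}^\Lambda\cos\Big(\frac{\pi i}{2\Lambda}\Big)Q_i,\qquad
\psi=\sum_{i=0}^\Lambda\sin\Big(\frac{\pi i}{2\Lambda}\Big)Q_i .
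\]
Then $\chi^2+\psi^2=I$, $\range\chi\subseteq K$, and $\range\psi\perp K_0$.
Let $J_K$ be the compression of $J_0$ to $K$.

\paragraph{The reduced game.}
For a budget $b\in(0,1]$, the parameter set is
\[
\Theta_b=\Big\{\theta=(u,e_0,\dots,e_p)\in K\times\R_+^{p+1}:\
\|u\|^2+\sum_{l=0}^pe_l\le b\Big\}.
\]
The statistician observes
\begin{equation}\label{eq:reduced}
\xi\sim\cN\big((J_K^{1/2}u,\ e_1/\nu_1,\dots,e_p/\nu_p),\ I\big),
\end{equation}
chooses $\hat u$ in the unit ball of $K$, and incurs the loss
\[
\ell(\hat u,\theta)=\|\hat u-u\|_{T_0}^2+\lambda e_0+\sum_{l=1}^p\tau_le_l
\in[0,5].
\]
Let $W(b)$ be the supremum of the Bayes risks of finitely supported priors on
$\Theta_b$. Let $g(e)$ be the minimax linear risk of $(J_*,T_*)$ over
$\|\beta_*\|^2\le e$. With $\cE=\{\eta,2\eta,\dots,1\}$, put
\[
\Phi=\max_{e\in\cE}\ \{g(e)+W(1+\eta-e)\}.
\]

\paragraph{Algorithm:}
\begin{enumerate}
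\item Put $A_*=T_*^{1/2}S_*^{-1}$. For each $e\in\cE$, find $H_e$ with
$\|H_e\|\le1$ such that
\begin{equation}\label{eq:He}
e\lambda_e+v_e\le g(e)+\eta,\quad\text{where }
\lambda_e=\|A_*(I-H_e)S_*\|^2,\ \ v_e=\|A_*H_e\|_F^2 .
\end{equation}
Compute $\hat q_e=\|A_*(I-H_e)y_*\|^2-\|A_*(I-H_e)\|_F^2$. Let $\hat e$ be the
smallest $e$ with $\hat q_e\le e\lambda_e+\eta$, or $1$ if there is none. Set
$\hat\beta_*=S_*^{-1}H_{\hat e}y_*$.
\item Put $Z=J_K^{1/2}\chi(J_0+\eta^2I)^{-1/2}$ and
$U_l=\|S_l^{-1}y_l\|^2-\Tr J_l^{-1}$. With fresh standard Gaussian noise $z'$,
form
\[
\tilde\xi=\big(Zy_0+(I-ZZ^\top)^{1/2}z',\ U_1/\nu_1,\dots,U_p/\nu_p\big).
\]
\item Apply to $\tilde\xi$ an approximately minimax rule for the reduced game
with budget $1+\eta-\hat e$ (Lemma~\ref{lem:hedge}). Call the result $\hat u$.
\item Set $\hat\beta_0=(\chi T_0\chi+\lambda\psi^2+\eta^2I)^{-1}\chi T_0\hat u$
and $\hat\beta_1=\dots=\hat\beta_p=0$.
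\end{enumerate}

\begin{proposition}\label{prop:split}
For a problem split at level $\eta$, this estimator has worst-case risk at most
$\Phi+O(\eta)$, and $R_N\ge\Phi-O(\eta)$. The estimator, and $\Phi$ up to
$O(\eta)$, are computed in time $(q/\eta)^{O(q)}\poly(d)$, where
$q=\dim K+p+1$.
\end{proposition}

\begin{proof}[Proof sketch]
The map $\beta_0\mapsto(\chi\beta_0,\psi\beta_0)$ preserves the norm and almost
preserves the quadratic forms $J_0$ and $T_0$. We can therefore simulate
\eqref{eq:reduced} with $u=\chi\beta_0$, while leaving $\psi\beta_0$
unestimated at a cost of at most $\lambda\|\psi\beta_0\|^2$. Conversely, a
prior for the reduced game lifts to a mixture of Gaussian priors on $\R^d$.
We spread $e_0$ over $K_0$, where it cannot be detected, and we spread $e_l$
over $V_l$ so that $U_l$ is exactly sufficient. The full proof is in
Appendix~\ref{app:split}.
\end{proof}

\section{Reduction to split problems}\label{sec:reduce}

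The first lemma removes directions in which an almost flat prior uses very
little of the norm constraint. Their contribution to the minimax risk is
additive, even if the loss couples them to other directions.

\begin{lemma}[Removing an unbiased part]\label{lem:peel}
Let $G=G_1+A_2S$ with $R_L(G)=O(1)$. Let $\Pi$ be an orthogonal projection onto
a subspace of $\range J$ such that
\[
A_2\Pi=A_2,\qquad \|S^+\Pi\|_F^2\le3\eta^6,\qquad \|G_1S^+\Pi\|_F^2\le\eta^4 .
\]
Then $|R_N(G)-R_N(G_1)-\|A_2\|_F^2|=O(\eta)$. An estimator of $G_1\beta$ with
worst-case risk $R_N(G_1)+O(\eta)$ can be converted in polynomial time into an
estimator of $G\beta$ with worst-case risk $R_N(G)+O(\eta)$.
\end{lemma}

The second lemma handles the case where every direction is either unobserved or
observed very accurately.

\begin{lemma}[A spectral gap]\label{lem:gap}
If $R_L\le1$ and every positive eigenvalue of $J$ is at least $\eta^{-10}$,
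then $R_L\le R_N+O(\eta)$.
\end{lemma}

In Theorem~\ref{thm:main}, either Lemma~\ref{lem:gap} applies, or the
noncommuting part of the loss has low rank on the large eigenvalues of $J$ and
Lemma~\ref{lem:peel} removes it there. In Theorem~\ref{thm:general}, we
approximate $G$ by $AS$ with $\|A\|_F$ bounded, and split the problem at a long
interval of the spectrum of $J$ on which $A$ is negligible.

\section{Conclusion}

The factor $1.25$ is a limitation of linear estimators, and polynomial-time
estimators can reduce it to $1+\eps$. Two limitations of our results remain.
First, the dependence on $\eps$ is far too large for practical use, and we have
not optimized the exponents. Second, we do not remove the remainder in
Theorem~\ref{thm:general}. An approximation scheme that covers all
noncommuting pairs, including those whose risk barely decreases with more
data, is left open.

\appendix

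\section{Omitted proofs for the reduction}

\subsection{Gaussian priors and nearly feasible priors}

Write $\mmse(\zeta\mid y)=\E\|\zeta-\E[\zeta\mid y]\|^2$, and $\mmse_T$ when
the norm is $\|\cdot\|_T$. Its square root is a seminorm in $\zeta$, bounded by
the $L^2$ norm. By the minimax theorem \citep{wald}, $R_N$ is the supremum of
the Bayes risks of priors on the unit ball. For $\zeta\sim\cN(v,\Omega)$,
\begin{equation}\label{eq:var}
\Var\|\zeta\|^2=2\|\Omega\|_F^2+4v^\top\Omega v\le4\|\Omega\|\E\|\zeta\|^2,
\qquad \E\|\zeta\|^4\le3(\E\|\zeta\|^2)^2 .
\end{equation}
The Bayes risk of the prior $\cN(0,\Omega)$ is
\begin{align}
F(\Omega)&=\min_A\big\{\Tr[(G-AS)\Omega(G-AS)^\top]+\|A\|_F^2\big\}\notag\\
&=\Tr\big[T\big(\Omega-\Omega S(I+S\Omega S)^{-1}S\Omega\big)\big].
\label{eq:F}
\end{align}
For $\Omega\succ0$ this equals $\Tr[T(\Omega^{-1}+J)^{-1}]$. The first
expression shows that $F$ is monotone and that $F(c\Omega)\le cF(\Omega)$ for
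$c\ge1$. The next lemma is known \citep{jn,liu}.

\begin{lemma}\label{lem:linear}
We have $R_L=\max\{F(\Omega):\Omega\succeq0,\ \Tr\Omega\le1\}\le\pi^2R_N$.
For a unit vector $v$ and an orthogonal projection $\Pi$ onto a subspace of
$\range J$,
\begin{equation}\label{eq:tests}
v^\top Tv\le(1+v^\top Jv)R_L,\qquad
\|GS^+\Pi\|_F^2\le(1+\|S^+\Pi\|_F^2)R_L .
\end{equation}
\end{lemma}

\begin{proof}
Write the squared operator norm in \eqref{eq:linear} as a maximum over
$\Omega$. The objective is convex in $A$ and affine in $\Omega$, which ranges
over a compact convex set. Exchanging minimum and maximum gives the identity.
The choices $\Omega=vv^\top$ and $\Omega=S^+\Pi S^+/\|S^+\Pi\|_F^2$ give
\eqref{eq:tests}.

Let $\Omega\succ0$ have eigenvalues $\omega_i$ with sum at most $1$. In its
eigenbasis, take the product prior with densities proportional to
$\cos^2(\pi x/(2\sqrt{\omega_i}))$ on $|x|\le\sqrt{\omega_i}$. It is supported
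in the unit ball and has Fisher information $\pi^2\Omega^{-1}$. The van Trees
inequality \citep{vantrees} bounds the Bayes error matrix from below by
$(J+\pi^2\Omega^{-1})^{-1}$. Hence $R_N\ge F(\Omega)/\pi^2$, and continuity of
$F$ finishes the proof.
\end{proof}

Call a random parameter $\beta$, independent of $z$, \emph{nearly feasible} if
\[
\E(\|\beta\|^2-1-3\eta)_+^2=O(\eta^4).
\]
By \eqref{eq:var}, a mixture of Gaussian laws is nearly feasible if every
component has $\E\|\beta\|^2\le1+3\eta$ and covariance of norm $O(\eta^4)$.

\begin{lemma}\label{lem:robust}
Suppose that $R_L(G)=O(1)$. An estimator $\hat f$ of $G\beta$ with worst-case
risk $\rho=O(1)$ can be converted in polynomial time into one whose average
risk is at most $\rho+O(\eta)$ for every nearly feasible $\beta$. In
particular, nearly feasible priors have Bayes risk at most $R_N(G)+O(\eta)$.
\end{lemma}

\begin{proof}
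Put $c=\sqrt{1+4\eta}$ and $h=\eta^{-1/2}$. With fresh noise $z'$, the
estimator $\hat f_c=c\hat f(y/c+\sqrt{1-c^{-2}}\,z')$ has risk at most
$c^2\rho$ on $\|\beta\|\le c$. Compute from \eqref{eq:linear} a linear
estimator $\hat f_L$ with worst-case risk $O(1)$. Output $\hat f_c$ if
$\|\hat f_c-\hat f_L\|\le2h$, and $\hat f_L$ otherwise.

Let $Y=\|\hat f_L-G\beta\|$. Near feasibility gives
$\Pr(\|\beta\|>c)=O(\eta^2)$ and $\E\|\beta\|^4=O(1)$. Thus $\E Y^4=O(1)$ by
\eqref{eq:var}. The error of the output is always at most $2h+Y$. If $Y\le h$,
it is also at most $\|\hat f_c-G\beta\|$, because a switch then implies
$\|\hat f_c-G\beta\|>h$. The average risk is therefore at most
\[
c^2\rho+9h^2\Pr(\|\beta\|>c)+9\E[Y^2;Y>h]\le\rho+O(\eta).\qedhere
\]
\end{proof}

\subsection{Removing an unbiased part}

\begin{proof}[Proof of Lemma~\ref{lem:peel}]
Since $A_2=GS^+\Pi-G_1S^+\Pi$, \eqref{eq:tests} gives
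$v:=\|A_2\|_F^2=O(1)$. Let $w\sim\cN(0,I)$ be independent of everything else,
and put
\[
\gamma=S^+\Pi w/\eta,\qquad \zeta=A_2(z-\eta w).
\]
Then $\E\|\gamma\|^2\le3\eta^4$, $\E\|G_1\gamma\|^2\le\eta^2$ and
$\E\|\zeta\|^2=(1+\eta^2)v$. Let $\beta$ be a fixed or random point of the unit
ball. The parameter $\beta+\gamma$ is nearly feasible, because
$\|\beta+\gamma\|^2\le1+\eta+(1+1/\eta)\|\gamma\|^2$. Its observation is
\[
y'=S(\beta+\gamma)+z=y+\Pi w/\eta .
\]
The covariance of $\zeta$ with $z+\Pi w/\eta$ is $A_2-A_2\Pi=0$. Hence $\zeta$
is independent of $(\beta,y')$.

\emph{Lower bound.} We have
\[
G(\beta+\gamma)=(G_1\beta+A_2y'-\zeta)+(G_1\gamma-\eta A_2w),
\]
and the last bracket has $L^2$ norm $O(\eta)$. Since $y'$ is obtained from $y$
by adding independent noise,
\[
\mmse(G_1\beta+A_2y'-\zeta\mid y')
=\mmse(G_1\beta\mid y')+\E\|\zeta\|^2\ge\mmse(G_1\beta\mid y)+v .
\]
Lemma~\ref{lem:robust} gives $\mmse(G(\beta+\gamma)\mid y')\le R_N(G)+O(\eta)$.
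The triangle inequality now yields $\mmse(G_1\beta\mid y)+v\le R_N(G)+O(\eta)$.
Taking the supremum over priors,
\[
R_N(G_1)+v\le R_N(G)+O(\eta).
\]
In particular $R_L(G_1)=O(1)$, by Lemma~\ref{lem:linear}.

\emph{Upper bound.} Apply Lemma~\ref{lem:robust} to the given estimator of
$G_1\beta$, and call the result $\hat f_1$. Draw $w$ and output
$\hat f_1(y')+A_2(y-\eta w)$. For fixed $\beta$ the error is
$\hat f_1(y')-G_1\beta+\zeta$. By independence, its second moment is at most
\[
\Big(\sqrt{\E\|\hat f_1(y')-G_1(\beta+\gamma)\|^2}+\eta\Big)^2+(1+\eta^2)v
\le R_N(G_1)+v+O(\eta).\qedhere
\]
\end{proof}

\subsection{A spectral gap}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Choose $\Omega\succ0$ with $\Tr\Omega\le1$ and $F(\Omega)\ge R_L-\eta$. Put
$\tilde\Omega=(\Omega^{-1}+\eta J)^{-1}\preceq\Omega$. Then
$F(\tilde\Omega)\ge F(\Omega)/(1+\eta)$ and $S\tilde\Omega S\preceq I/\eta$.
If $P$ projects onto $\range J$, it follows that
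$\|P\tilde\Omega P\|\le\eta^9$.

Write $\tilde\Omega=\Omega_1+\Omega_2$, where $\Omega_1$ is the spectral part
with eigenvalues above $\eta^4$. Its rank is at most $\eta^{-4}$, so
$\Tr(P\Omega_1P)\le\eta^5$. Set
\[
\Omega_0=(I-P)\Omega_1(I-P),\qquad \Omega_3=\Omega_2+P\Omega_1P/\eta .
\]
The inequality $\|a+b\|^2\le(1+\eta)(\|a\|^2+\|b\|^2/\eta)$ gives
$\tilde\Omega\preceq(1+\eta)(\Omega_0+\Omega_3)$. Consequently
$F(\Omega_0+\Omega_3)\ge R_L-O(\eta)$. Also $\|\Omega_3\|\le2\eta^4$ and
$\Tr(\Omega_0+\Omega_3)\le1+\eta^4$.

Let $\Omega_0=\sum_i\omega_iv_iv_i^\top$ be an eigendecomposition, and let
$\zeta=\sum_i\pm\sqrt{\omega_i}v_i$ with independent uniform signs. Let $\beta$
be the sum of $\zeta$ and an independent $\cN(0,\Omega_3)$ vector. Since
$\|\zeta\|^2=\Tr\Omega_0$, this prior is nearly feasible. Since $S\zeta=0$, its
Bayes risk is $\Tr(T\Omega_0)+F(\Omega_3)$. The same computation with Gaussian
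$\zeta$ shows that this equals $F(\Omega_0+\Omega_3)$. Apply
Lemma~\ref{lem:robust}.
\end{proof}

\section{Omitted proofs for split problems}\label{app:split}

\subsection{The three types of blocks}

\begin{lemma}[Localization]\label{lem:ims}
We have $\|Z\|\le1$. Let $\|\beta_0\|\le1$ and $u=\chi\beta_0$. The first
component of $\tilde\xi$ is within total variation distance $\eta$ of
$\cN(J_K^{1/2}u,I)$. For every $\hat u\in K$, the vector in step 4 satisfies
\[
\|\hat\beta_0-\beta_0\|_{T_0}^2\le
\|\hat u-u\|_{T_0}^2+\lambda\|\psi\beta_0\|^2+\eta^2 .
\]
\end{lemma}

\begin{proof}
Let $X$ be $J_0$ or $T_0$. Since $X$ is symmetric and $XK_i\subseteq K_{i+1}$,
we have $Q_iXQ_j=0$ for $|i-j|\ge2$. With
$\alpha=1-\cos(\pi/(2\Lambda))\le2/\Lambda^2$,
\[
\chi X\chi+\psi X\psi
=\sum_{i,j}\cos\Big(\frac{\pi(i-j)}{2\Lambda}\Big)Q_iXQ_j
=(1-\alpha)X+\alpha\sum_iQ_iXQ_i .
\]
This differs from $X$ by at most $\alpha\|X\|\le2M/\Lambda^2\le\eta^2$ in norm.
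As $T_0\preceq\lambda I$ on $V_0\ominus K_0$, we obtain
\begin{equation}\label{eq:ims}
\chi J_0\chi\preceq J_0+\eta^2I,\qquad
T_0\preceq\chi T_0\chi+\lambda\psi^2+\eta^2I .
\end{equation}
The first inequality gives $\|Z\|\le1$. The first component of $\tilde\xi$ thus
has law $\cN(ZJ_0^{1/2}\beta_0,I)$. Its mean is within $\eta$ of
$Z(J_0+\eta^2I)^{1/2}\beta_0=J_K^{1/2}u$, which proves the total variation
bound.

Define $G_0v=(T_0^{1/2}\chi v,\sqrt\lambda\,\psi v,\eta v)$ and
$\hat f=(T_0^{1/2}\hat u,0,0)$. Then $\hat\beta_0=G_0^+\hat f$, and
\eqref{eq:ims} gives
$\|\hat\beta_0-\beta_0\|_{T_0}\le\|G_0(\hat\beta_0-\beta_0)\|
\le\|\hat f-G_0\beta_0\|$. Squaring proves the last claim.
\end{proof}

\begin{lemma}[Squared norms]\label{lem:energy}
For $1\le l\le p$ and every fixed $\beta_l\in V_l$, the law of $U_l/\nu_l$ is
within total variation distance $O(\eta^{10})(1+\|\beta_l\|^2)$ of
$\cN(\|\beta_l\|^2/\nu_l,1)$.
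\end{lemma}

\begin{proof}
Drop the index $l$ and diagonalize $J^{-1}$. Its eigenvalues satisfy
$a_i\le1/M$ and $2\sum_ia_i^2=\nu^2$. Put
\[
Y=\frac{U-\|\beta\|^2}{\nu}
=\frac1\nu\sum_i\big(2\sqrt{a_i}\beta_iz_i+a_i(z_i^2-1)\big).
\]
For $f\in C^1$ with bounded derivative, Gaussian integration by parts gives
$\E[Yf(Y)]=\E[\kappa f'(Y)]$, where
\[
\kappa=\nu^{-2}\sum_i\big(4a_i\beta_i^2+6a_i^{3/2}\beta_iz_i+2a_i^2z_i^2\big).
\]
Stein's method bounds the total variation distance from $Y$ to $\cN(0,1)$ by
the supremum of $|\E[f'(Y)-Yf(Y)]|$ over such $f$ with $\|f'\|_\infty\le2$
\citep[Section~3.3]{np}. The distance is therefore at most $2\E|\kappa-1|$.
Bounding the two centered random terms by their standard deviations,
\[
\E|\kappa-1|\le
\nu^{-2}\big(4\|\beta\|^2/M+6\|\beta\|/M^{3/2}+2\nu/M\big).
\]
Now use $M=\eta^{-26}$ and $\nu\ge\eta^8$.
\end{proof}

\begin{lemma}[Choosing a linear rule]\label{lem:select}
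Matrices satisfying \eqref{eq:He} can be found by convex programming. If
$\|\beta_*\|\le1$, then
\[
\Pr(\hat e>\|\beta_*\|^2+\eta)=O(\eta),\qquad
\E\|\hat\beta_*-\beta_*\|_{T_*}^2\le\E g(\hat e)+O(\eta).
\]
\end{lemma}

\begin{proof}
Minimize $e\|A_*(I-H)S_*\|^2+\|A_*H\|_F^2$ over $\|H\|\le1$. Exchange minimum
and maximum as in Lemma~\ref{lem:linear}. For each $\Omega$, the unconstrained
minimizer $H=I-(I+S_*\Omega S_*)^{-1}$ is feasible. The optimal value is thus
$g(e)$, which proves the first claim. Since $g(e)\le1$, we have
$\lambda_e\le2/\eta$.

Put $q_e=\|A_*(I-H_e)S_*\beta_*\|^2\le\lambda_e\|\beta_*\|^2$ and
$\ell_e=\|A_*(H_ey_*-S_*\beta_*)\|^2$. Then $\E\hat q_e=q_e$ and
$\E\ell_e=q_e+v_e$. The Gaussian vectors in $\hat q_e$ and $\ell_e$ have means
of squared norm $q_e\le2/\eta$. Their covariances are at most $4A_*A_*^\top$,
so have Frobenius norm at most $4\eta^7$. By the identity in \eqref{eq:var},
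both variances are $O(\eta^6)$. Hence
\[
\Delta:=\sum_{e\in\cE}\big(|\hat q_e-q_e|+|\ell_e-q_e-v_e|\big)
\quad\text{satisfies}\quad \E\Delta=O(\eta^2).
\]
If $\Delta\le\eta$, the smallest $e\in\cE$ with $e\ge\|\beta_*\|^2$ passes the
test in step 1. Markov's inequality gives the probability bound.

If $\hat e$ passes the test, then
$\ell_{\hat e}\le\hat e\lambda_{\hat e}+v_{\hat e}+\eta+\Delta$. This also
holds for the default $\hat e=1$, since $q_1\le\lambda_1$. Thus
$\ell_{\hat e}\le g(\hat e)+2\eta+\Delta$. Take expectations.
\end{proof}

\subsection{Solving the reduced game}

This step uses the online-learning method of \citet{fs} and \citet{gupta}.

\begin{lemma}\label{lem:hedge}
In time $(q/\eta)^{O(q)}$ one can compute $W(b)$ up to $O(\eta)$, and a rule
whose risk is at most $W(b)+O(\eta)$ everywhere on $\Theta_b$.
\end{lemma}

\begin{proof}
The set $\Theta_b$ lies in the unit ball of $\R^q$. The mean in
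\eqref{eq:reduced} is a linear map of $\theta$ with norm at most $\sqrt M$.
The loss is bounded by $5$ and is $O(\sqrt M)$-Lipschitz in $\theta$. Hence the
risk of every rule is $O(\sqrt M)$-Lipschitz. Round each coordinate of $\theta$
toward zero to a multiple of $\eta/\sqrt{Mq}$. This stays in $\Theta_b$ and
changes every risk by $O(\eta)$. It leaves $n_0=(q/\eta)^{O(q)}$ grid points.

For a prior on the grid, the Bayes rule is the posterior mean of $u$, an
explicit ratio of finite sums. Its Jacobian is the posterior covariance between
$u$ and the mean of $\xi$, so it is $\sqrt M$-Lipschitz. Its risk at a grid
point can therefore be computed to accuracy $\eta$ by a Riemann sum with
$(q/\eta)^{O(q)}$ nodes.

Run $\lceil\eta^{-2}\log(2n_0)\rceil$ rounds. In each round, give each grid
point prior weight proportional to the exponential of $\eta$ times the sum of
its previously computed risks. Form the Bayes rule and compute its risks. The
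regret bound for Hedge with bounded payoffs says that the average payoff of any
fixed point exceeds the average payoff of the priors by at most $O(\eta)$. Each
prior has Bayes risk at most $W(b)$. By convexity of the loss, the average of
the Bayes rules has risk at most $W(b)+O(\eta)$ on the grid, and hence on
$\Theta_b$. The maximum risk of any rule is at least $W(b)$. So the largest
average computed risk on the grid equals $W(b)$ up to $O(\eta)$.
\end{proof}

\subsection{Matching upper and lower bounds}

\begin{proof}[Proof of Proposition~\ref{prop:split}]
The running time follows from Lemmas~\ref{lem:select} and~\ref{lem:hedge}.

\paragraph{Upper bound.}
Fix $\|\beta\|\le1$ and put
$\theta=(\chi\beta_0,\|\psi\beta_0\|^2,\|\beta_1\|^2,\dots,\|\beta_p\|^2)$.
Since $\chi^2+\psi^2=I$, this parameter uses a budget of at most
$1-\|\beta_*\|^2$. By Lemma~\ref{lem:select}, it belongs to
$\Theta_{1+\eta-\hat e}$ with probability $1-O(\eta)$.

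The components of $\tilde\xi$ are independent of one another and of $\hat e$.
By Lemmas~\ref{lem:ims} and~\ref{lem:energy}, their joint law is within
$O(\eta)$ of \eqref{eq:reduced} in total variation. Since $0\le\ell\le5$,
\[
\E\ell(\hat u,\theta)\le\E W(1+\eta-\hat e)+O(\eta).
\]
By Lemma~\ref{lem:ims} and $T_l\preceq\tau_lI$, the loss outside $V_*$ is at
most $\ell(\hat u,\theta)+\eta^2$. Adding the bound in Lemma~\ref{lem:select},
the risk is at most
$\E[g(\hat e)+W(1+\eta-\hat e)]+O(\eta)\le\Phi+O(\eta)$.

\paragraph{Lower bound.}
Fix $e\in\cE$ and draw $\theta=(u,e_0,\dots,e_p)$ from a finitely supported
prior on $\Theta_{1+\eta-e}$. Given $\theta$, we draw the blocks of $\beta$
independently. As $T$ is block diagonal, the Bayes risk is the sum of the
blockwise errors.

\emph{The block $V_*$.} Let $F_*$ be \eqref{eq:F} for this block, and choose
$\Omega$ with $\Tr\Omega\le e$ and $F_*(\Omega)=g(e)$. Let $\Omega'$ be its
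spectral part with eigenvalues at most $\eta^4$. Take
$\beta_*\sim\cN(0,\Omega')$, independently of $\theta$. By \eqref{eq:F},
\[
F_*(\Omega)-F_*(\Omega')=
\Tr\Big[S_*^{-1}T_*S_*^{-1}
\big((I+S_*\Omega'S_*)^{-1}-(I+S_*\Omega S_*)^{-1}\big)\Big].
\]
The difference of inverses has norm at most $1$ and rank at most $\eta^{-4}$.
The trace is thus at most $\eta^7\eta^{-2}$. This block contributes at least
$g(e)-\eta$.

\emph{The blocks $V_l$.} Let $a_i$ be the eigenvalues of $J_l^{-1}$, and put
$t=2e_l/\nu_l^2$. Then $ta_i\le2\eta^{10}$. In the eigenbasis of $J_l$, give
$\beta_l$ independent centered Gaussian coordinates with variances
\[
\omega_i=\frac{ta_i^2}{1-ta_i}\le4\eta^{36},\qquad\text{so that}\qquad
\sum_i\omega_i=e_l+O(\eta^{10}).
\]
Given $\theta$, the coordinates of $x=S_l^{-1}y_l$ have precisions
$1/(a_i+\omega_i)=1/a_i-t$. Their joint density is proportional to
\[
\exp\Big(-\sum_i\frac{x_i^2}{2a_i}\Big)\exp\Big(\frac t2\|x\|^2\Big).
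\]
So $U_l$ is sufficient for $\theta$ in this block. By \eqref{eq:var},
$\E[\,|\|\beta_l\|^2-e_l|\mid\theta]=O(\eta^{10})$. Together with
Lemma~\ref{lem:energy} and $\nu_l\ge\eta^8$, this shows that the law of
$U_l/\nu_l$ given $\theta$ is within $O(\eta^2)$ of $\cN(e_l/\nu_l,1)$ in
total variation. The posterior variances given $(y,\theta)$ add up to
\[
\sum_i\frac{\omega_ia_i}{\omega_i+a_i}=t\sum_ia_i^2=e_l .
\]
These blocks therefore contribute at least $\sum_{l\ge1}\tau_l\E e_l-\eta$.

\emph{The block $V_0$.} Take $\beta_0=u+h$, where $h\sim\cN(0,\Omega_0)$ and
$\Omega_0=(e_0/N)Q_0$. Then $\Tr\Omega_0\le e_0$ and
$\Tr(T_0\Omega_0)\ge\lambda e_0$. Given $\theta$, the vector
$\bar h=\E[h\mid y,\theta]$ is centered with covariance at most
$\Omega_0J_0\Omega_0$. Hence $\E\|\bar h\|^2\le M/N\le\eta^2$, and
\begin{align*}
\mmse_{T_0}(\beta_0\mid y)
&=\E\|h-\bar h\|_{T_0}^2+\mmse_{T_0}(u+\bar h\mid y)\\
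&\ge\lambda\E e_0+\mmse_{T_0}(u\mid y)-O(\eta).
\end{align*}
Given $\theta$, we have $y_0\sim\cN(S_0u,I+S_0\Omega_0S_0)$, where
$\|S_0\Omega_0S_0\|_F\le M/\sqrt N=\eta$. The Kullback--Leibler divergence of
this law from $\cN(S_0u,I)$ is at most $\eta^2/4$. By Pinsker's inequality the
total variation distance is at most $\eta$.

\emph{Combining the blocks.} The posterior of $u$ depends on $y$ only through
$(y_0,U_1/\nu_1,\dots,U_p/\nu_p)$. Given $\theta$, this vector is within
$O(\eta)$ in total variation of
$\cN((S_0u,e_1/\nu_1,\dots,e_p/\nu_p),I)$. The latter experiment is equivalent
to \eqref{eq:reduced}, because $\|S_0u\|=\|J_K^{1/2}u\|$ on $K$. Posterior
means lie in the unit ball of $K$, where the loss for $u$ is at most $4$. Thus
\[
\mmse_{T_0}(u\mid y)\ge\mmse_{T_0}(u\mid\xi)-O(\eta).
\]
The total Bayes risk is at least
\[
g(e)+\Big(\mmse_{T_0}(u\mid\xi)+\lambda\E e_0+\sum_{l\ge1}\tau_l\E e_l\Big)
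-O(\eta),
\]
and the bracket is the Bayes risk in the reduced game.

Given $\theta$, the vector $\beta$ is Gaussian, its covariance has norm at most
$\eta^4$, and $\E[\|\beta\|^2\mid\theta]\le1+\eta+O(\eta^9)$. The prior is
therefore nearly feasible. Also $R_L\le2$, as one sees by estimating zero
outside $V_*$. Lemma~\ref{lem:robust} bounds the Bayes risk by $R_N+O(\eta)$.
Taking suprema over the prior on $\theta$ and over $e$ gives
$\Phi\le R_N+O(\eta)$.
\end{proof}

\section{Omitted proofs for the main theorems}

Solve \eqref{eq:linear} within a factor $2$, and rescale $T$ so that
$1/2\le R_L\le1$. By Lemma~\ref{lem:linear}, $R_N\ge1/(2\pi^2)$. An additive
error $O(\eta)$ is then also a relative error $O(\eta)$.

\subsection{Structured second-moment matrices}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $1/\eta=\lceil C_0k/\eps\rceil$ for a large absolute constant $C_0$.

\emph{Case (a).} Rescale $D$ and $E$ so that $T=D+E$, and choose coordinates in
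which $J$ and $D$ are diagonal. Let $P_1$ project onto the coordinates with
$D_{ii}>\eta^{-6}$. Let $P_2$ project onto the other coordinates with
$J_{ii}>\eta^{-11}$, and put $P=P_1+P_2$. The first inequality in
\eqref{eq:tests} shows that $\range P_1\subseteq\range J$. The second gives
$\eta^{-6}\|S^+P_1\|_F^2\le1+\|S^+P_1\|_F^2$, so $\|S^+P_1\|_F^2\le2\eta^6$.
Define
\[
G=\begin{pmatrix}D^{1/2}\\E^{1/2}\end{pmatrix},\qquad
G_1=\begin{pmatrix}D^{1/2}(I-P_1)\\E^{1/2}(I-P)\end{pmatrix},\qquad
A_2=\begin{pmatrix}D^{1/2}P_1\\E^{1/2}P\end{pmatrix}S^+ .
\]
Then $G=G_1+A_2S$. Let $\Pi_2$ project onto the row space of $E^{1/2}P_2S^+$,
and let $\Pi=P_1+\Pi_2$. The range of $\Pi_2$ has dimension at most $k$ and
lies in $\range P_2$, so $\|S^+\Pi_2\|_F^2\le k\eta^{11}\le\eta^{10}$.
Consequently
\[
A_2\Pi=A_2,\qquad \|S^+\Pi\|_F^2\le3\eta^6,\qquad
\|G_1S^+\Pi\|_F^2=\|D^{1/2}S^+\Pi_2\|_F^2\le\eta^4 .
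\]
By Lemma~\ref{lem:peel}, it suffices to solve the problem with loss matrix
\[
T'=G_1^\top G_1=D(I-P_1)+(I-P)E(I-P)
\]
up to an additive $O(\eta)$.

On $\range(I-P)$ we have $J\preceq\eta^{-11}I$. So \eqref{eq:tests} gives
$\|T'\|\le\eta^{-6}+1+\eta^{-11}\le\eta^{-12}$. We claim that
$(J,\eta^{12}T')$ is split at level $\eta_1=\eta^{13}$. Let $V_0$ be spanned by
the coordinates with $J_{ii}\le\eta_1^{-26}$. All other coordinates lie in
$\range P$, so they are eigenvectors of $T'$. Divide them into at most
$1/\eta_1$ groups, by placing $\eta^{12}T'_{ii}\in[0,1]$ in intervals of length
$\eta_1$. The groups with $2\sum_iJ_{ii}^{-2}\ge\eta_1^{16}$ form
$V_1,\dots,V_p$. Merge the remaining groups into $V_*$. On $V_*$ we have
$\sum_iJ_{ii}^{-2}\le\eta_1^{15}$ and $\eta^{12}T'\preceq I$, which gives
condition (ii). This proves the claim.

Proposition~\ref{prop:split} gives an estimator and the minimax value for $T'$,
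each with error $\eta^{-12}O(\eta_1)=O(\eta)$. On $V_0$, the matrix $T'$ is the
sum of a diagonal matrix and a matrix of rank at most $k$. By \eqref{eq:dim},
$q=\poly(k/\eps)$, which gives the stated running time.

\emph{Case (b).} If every positive eigenvalue of $J$ is at least $\eta^{-10}$,
solve \eqref{eq:linear} to accuracy $\eta$ and apply Lemma~\ref{lem:gap}.
Otherwise at most $k$ eigenvalues of $J$ exceed $k\eta^{-10}\le\eta^{-11}$.
Repeat case (a) with $D=0$ and $E=T$. The rank of $E$ was used there in two
places. The bound $\rank\Pi_2\le k$ now follows from $\rank P_2\le k$. In place
of \eqref{eq:dim} we use $\dim K\le3^\Lambda N$, which depends only on $k$ and
$\eps$.
\end{proof}

\subsection{Arbitrary second-moment matrices}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take $G=T^{1/2}$ and $1/\eta=\lceil C_0m/\eps^2\rceil$. With noise variance
divided by $m$, the minimax linear risk is
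$R_L^{(m)}=\min_A\{\|G-AS\|^2+\|A\|_F^2/m\}\le1$. Solve this program within a
factor $2$. By Lemma~\ref{lem:linear}, the solution satisfies
\begin{equation}\label{eq:rho}
\rho:=\|G-AS\|\le\min\Big\{\sqrt2,\ \pi\sqrt{2R_N^{(m)}}\Big\},\qquad
\|A\|_F^2\le2/\eta .
\end{equation}

\emph{Choosing a spectral interval.} Put $\mu_0=\eta^{-6}$ and
$\mu_{i+1}=\mu_i^{43}$. The intervals $(\mu_i,\mu_{i+1}]$ are disjoint. Among
the first $2\eta^{-3}$ of them, there is therefore one, say $(\mu,\mu^{43}]$,
whose spectral projection $P_\circ$ for $J$ satisfies
$\|AP_\circ\|_F\le\eta$. Let $P_-$ and $P_+$ be the spectral projections for
$[0,\mu]$ and $(\mu^{43},\infty)$. The integer $\mu$ is bounded by a function
of $\eta$.

Let $Q$ project onto the left singular vectors of $ASP_-$ with singular value
above $\eta$. Since $\|ASP_-\|_F^2\le2\mu/\eta$, we have $\rank Q\le\mu^2$.
Let $Q'$ project onto the left singular vectors of $(I-Q)AP_+$ with singular
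value above $\mu^{-20}$. Then $QQ'=0$ and $\rank Q'\le\mu^{41}$. Define
\[
A_1=(I-Q-Q')AP_+,\qquad A_2=(Q+Q')AP_+,\qquad G_1=QASP_-+A_1S,
\]
and put $G'=G_1+A_2S$. Then
\[
G-G'=B+AP_\circ S,\qquad B=G-AS+(I-Q)ASP_-,\qquad \|B\|\le\rho+\eta .
\]
Adding or subtracting $AP_\circ y$ converts estimators of $G'\beta$ and
$G\beta$ into each other. Each conversion increases the square root of the
worst-case risk by at most $\rho+2\eta$, and preserves linearity. In particular
$R_L(G')=O(1)$.

\emph{Removing $A_2S$.} Let $\Pi$ project onto the row space of $A_2$, which
lies in $\range P_+$. Then
\[
\|S^+\Pi\|_F^2\le(\mu^2+\mu^{41})\mu^{-43}\le\eta^6 .
\]
By the singular value decomposition of $(I-Q)AP_+$, the matrix $A_1$ has norm
at most $\mu^{-20}$ and vanishes on the row space of $Q'AP_+$. Thus
$G_1S^+\Pi=A_1\Pi$ has rank at most $\rank Q$, and
$\|G_1S^+\Pi\|_F^2\le\mu^{-38}\le\eta^4$. Lemma~\ref{lem:peel} applies to $G'$.

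\emph{The remaining problem is split.} Let $V_0=\range P_-$, $V_*=V_0^\perp$
and $p=0$. Since $QA_1=0$, the matrix $T'=\mu^{-2}G_1^\top G_1$ is block
diagonal. We check Definition~\ref{def:split} at level $\eta_1=\mu^{-3}$. On
$V_0$ we have $J_0\preceq\mu I$ and $\|T_0'\|\le2/(\eta\mu)\le1$. On $V_*$,
\[
\|S_*^{-1}T'_*S_*^{-1}\|_F=\mu^{-2}\|A_1^\top A_1\|_F
\le\mu^{-22}\sqrt{2/\eta}\le\eta_1^7 ,
\]
and the unbiased linear estimator has risk $\mu^{-2}\|A_1\|_F^2\le1$.

Proposition~\ref{prop:split} now solves the problem for $G_1$ with error
$\mu^2O(\eta_1)=O(\eta)$. Lemma~\ref{lem:peel} gives an estimator of $G'\beta$
with worst-case risk $R_N(G')+O(\eta)$. After conversion to $G$, the square
root of its worst-case risk is at most
\[
\sqrt{R_N(G')}+O(\sqrt\eta)+\rho+2\eta
\le\sqrt{R_N(G)}+2\rho+O(\sqrt\eta).
\]
Use \eqref{eq:rho}, $2\sqrt2\,\pi<9$, and $R_N(G)\ge1/(2\pi^2)$ to obtain the
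stated bound. Both $1/\eta_1$ and $q$ are bounded in terms of $m$ and $\eps$,
which gives the running time.
\end{proof}

\end{document}
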